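\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathbf W}
\newcommand{\G}{\bm\Gamma}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}
\newcommand{\vu}{\mathbf u}
\newcommand{\mP}{\mathbf P}
\newcommand{\mH}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\Nb}{\mathcal N}
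\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\overview}[1]{\begin{center}\fbox{\parbox{0.92\textwidth}{#1}}\end{center}}

\title{\bf Tuning Only the Normalization Layers:\\ A Constant Factor of Overparameterization Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random ReLU network with frozen weights can reproduce a smaller network exactly when its normalization layers are tuned. For targets of width $d$, Giannou, Rajput and Papailiopoulos proved this with a randomly sparsified network that is $\widetilde O(\sqrt d)$ times larger than the target, and conjectured that a logarithmic factor is enough. We show that a constant factor is enough, which is optimal. This holds at three times the depth of the target, and along the whole width/depth tradeoff from width $O(d)$ to width $d^2$, without skip connections. We also prove their conjecture for their own architecture, with the sharp threshold for the underlying Khatri--Rao products, and show that simulating one layer by two randomly sparsified layers costs a factor of exactly $(1+o(1))\sqrt{8\log d}$ in weights.
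\end{abstract}

\section{Introduction}

Batch and Layer Normalization \citep{ioffe,ba} give each neuron a trainable scale and a trainable shift. These are a small share of the parameters of a network, yet \citet{frankle} found that training them alone, with all weights left at their random initial values, gives nontrivial accuracy on image classification.

Once the normalization statistics are fixed, a layer computes $\sigma(\G\W\vx+\bbeta)$, where $\W$ is frozen, and the diagonal matrix $\G$ and the vector $\bbeta$ are tunable. \citet{grp} proved that random networks built from such layers can exactly realize every ReLU network of width $d$ and depth $l$. The target has $d^2l$ weights, and their networks have $O(d^2l)$ tunable parameters. The frozen weights, which must also be evaluated in every forward pass, are far more numerous. Their dense constructions use at least order $d^3l$ of them, and their sparse construction uses $\widetilde O(d^{5/2}l)$. They conjectured that $\widetilde O(d^2l)$ is attainable. This paper answers the following question.
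\begin{center}
\emph{How much larger than its target must a random network be,\\ if only its normalization layers are tuned?}
\end{center}

There is a reason to expect a growing factor. About $d^2l$ neurons are needed, so a budget of $O(d^2l)$ weights leaves a constant number of connections per neuron. At that density a constant fraction of the neurons receive no input, and in a two-layer block a constant fraction of the input--output pairs are not joined by any path.

\paragraph{Our contributions.}
We show that a constant factor nevertheless suffices. The frozen layers can be made to encode their input in an error-correcting code, and then no particular path is needed.

\begin{theorem*}[Informal]
A randomly sparsified random ReLU network with $O(d^2l)$ parameters in total, frozen and tunable, realizes every ReLU network of width $d$ and depth $l$ with high probability, by tuning only its normalization layers. The random network can have depth $3l$. It can also have any width $n$ between $Cd$ and $d^2$, for a constant $C$, and depth $O(d^2l/n)$. No skip connections are used. No network with $o(d^2l)$ parameters has this property.
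\end{theorem*}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
 & Width & Depth & Nonzero weights $/\,d^2l$\\
\hline
\citet{grp}, Thm.~1 & $d^2$ & $2l$ & $2d$\\
\quad Thm.~2 (skip connections) & $d\le n\le d^2$ & $O(d^2l/n)$ & $\Theta(n)$\\
\quad Thm.~3 & $d^2$ & $2l$ & $\Theta(\sqrt{d\log d})$\\
\hline
Theorem~\ref{thm:wide} & $2d^2$ & $3l$ & $10$\\
Theorem~\ref{thm:deep}, Corollary~\ref{cor:all} & $Cd\le n\le d^2$ & $O(d^2l/n)$ & $O(1)$\\
Theorem~\ref{thm:two}(a) & $d^2$ & $2l$ & $\Theta(\log d)$\\
Theorem~\ref{thm:two}(b) & $(1+\eps)d^2$ & $2l$ & $\Theta(\sqrt{\log d})$\\
\hline
\end{tabular}
\caption{Random networks that realize all targets of width $d$ and depth $l=\mathrm{poly}(d)$.}
\end{table}

\begin{remark}
The saving in frozen weights need not be paid for in tunable parameters. The networks of Theorem~\ref{thm:deep} can have $(1+\eps)d^2l$ neurons, and every frozen network that realizes all targets, dense or sparse, has at least $(1-1/d)d^2l$.
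\end{remark}

Section~\ref{sec:results} states the theorems, and Section~\ref{sec:tech} explains the ideas behind them. Complete proofs are in the Appendix.

\subsection{Related Work}

The closest work is \citet{grp}, whose model we use. Three devices come from that paper: making ReLUs linear by large shifts, writing a two-layer block as a linear system with a Khatri--Rao matrix, and deciding the rank of that matrix from its sparsity pattern. For the last step they compare the pattern with an i.i.d.\ Bernoulli matrix and apply a theorem of \citet{basak}. The factor $\sqrt d$ is lost in this comparison.

\citet{burkholz} improved the number of random features needed, treated convolutional networks and general activations, and gave a depth--width tradeoff, pointing out the benefit of switching off whole neurons. That bound concerns the number of features, whereas we also count the frozen weights. \citet{williams} studied approximation when only biases are learned. We know of no earlier improvement of the factor $\widetilde O(\sqrt d)$.

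A different line of work lets the target determine individual edges. \citet{pensia} showed that pruning a random network that is wider by a logarithmic factor approximates any target. \citet{gadhikar} studied randomly masked networks whose surviving weights can be trained or pruned. Their lower bound rests on missing paths, as does our Theorem~\ref{thm:lower}(b). Sparse Khatri--Rao matrices also appear in sketching, where the aim is to preserve norms; see \citet{dai} and the references there.

Our proofs borrow several ideas from other areas. Generic weights on a graph act as a code, as in random linear network coding \citep{ho}, and layered expanders give codes of large distance \citep{spielman}. Lemma~\ref{lem:core} is a standard way to extract an expander by deleting a small set; see the survey of \citet{krivelevich}. Studying a matrix factorization through its differential is the approach of \citet{yelim}. Our counting bound reads weights off adjacent linear regions, as in \citet{rolnick}.

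\section{Preliminaries}

\paragraph{Notation.}
Matrices and vectors are bold, $\ve_i$ is the $i$-th standard basis vector, $\one$ is the all-ones vector, and $[d]=\{1,\dots,d\}$. The ReLU is $\sigma$, and $\log$ is the natural logarithm. We assume $d\ge2$, and asymptotic notation refers to $d\to\infty$. In a bipartite graph, $\Nb(S)$ is the set of neighbors of $S$.

\paragraph{Networks.}
A \emph{$(d,l)$-target} is a function
\[
g(\vx)=\W^*_l\,\sigma\big(\cdots\sigma(\W_1^*\vx+\bbeta^*_1)\cdots\big)+\bbeta^*_l
\]
with arbitrary $\W_i^*\in\R^{d\times d}$ and $\bbeta_i^*\in\R^d$. Any scales of the target are absorbed into its weights. A \emph{frozen network} with widths $n_0=d,n_1,\dots,n_{L-1},n_L=d$ has fixed matrices $\W_t\in\R^{n_t\times n_{t-1}}$ and computes
\[
f(\vx)=\G_L\W_L\,\sigma\big(\cdots\sigma(\G_1\W_1\vx+\bbeta_1)\cdots\big)+\bbeta_L .
\]
The diagonal matrices $\G_t$ (scales) and the vectors $\bbeta_t$ (shifts) are tunable. As in \citet{grp}, the normalization means and variances are constants, which we absorb into $\G_t$ and $\bbeta_t$. We write $\gamma_v$ for the scale of neuron $v$ and $W_{vu}$ for the weight from $u$ to $v$. There is an \emph{edge} $u\to v$ if $W_{vu}\ne0$.

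\begin{definition}[Universality]
A frozen network is \emph{$(d,l)$-universal} if, for every $(d,l)$-target $g$, there are scales and shifts such that $f(\vx)=g(\vx)$ whenever $\|\vx\|\le1$.
\end{definition}

\begin{definition}[Random network]
A \emph{random network with densities $p_1,\dots,p_L$} has $\W_t=\mathbf M_t\circ\mathbf Z_t$, the entrywise product of a mask $\mathbf M_t$ with Bernoulli$(p_t)$ entries and a matrix $\mathbf Z_t$ whose entries have arbitrary atomless distributions. All entries of all these matrices are independent.
\end{definition}

The number of nonzero weights is a sum of independent indicators, so it is concentrated and we report its expectation.

\paragraph{Linear Algebra.}
The \emph{Khatri--Rao product} $\mathbf B\odot\mathbf A$ of two $d\times m$ matrices is the $d^2\times m$ matrix whose $k$-th column is the Kronecker product of their $k$-th columns. It is the matrix of the linear map $\bm\gamma\mapsto\mathbf B\,\mathrm{diag}(\bm\gamma)\mathbf A^\top$.

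\begin{definition}[Distance]
The \emph{distance} of a finite family $(\va_u)_{u\in U}$ in $\R^d$ is
\[
\min_{\vx\ne0}\ \big|\{u\in U:\langle\va_u,\vx\rangle\ne0\}\big| .
\]
The family is \emph{robust} if its distance is at least $|U|/8$.
\end{definition}

\section{Main Results}\label{sec:results}

In each of our upper bounds, one draw of the random network serves all targets at once. The first gives a constant factor with a small explicit constant.

\begin{theorem}\label{thm:wide}
Consider a random network of depth $3l$ made of $l$ consecutive blocks, each with widths $d,\,2d,\,2d^2,\,d$ and densities $1,\,\frac4{3d},\,\frac4{3d}$. It has $10d^2l$ nonzero weights in expectation, and it is $(d,l)$-universal with probability at least $1-dl\,e^{-d/400}$.
\end{theorem}

The widths in Theorem~\ref{thm:wide} are laid out to match the layers of the target. Our main result needs no such layout. It applies to a plain network of uniform width and constant average degree.

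\begin{theorem}\label{thm:deep}
For every $\eps\in(0,1)$ there is a constant $C=C(\eps)$ with the following property. Consider a random network of depth $L$ whose hidden layers all have width $n$, with density $q$ in the first and last layers and density $p$ in all others. Suppose that
\[
\frac Cn\le p\le\frac1d
\qquad\text{and}\qquad
L\ge l\left((1+\eps)\frac{d^2}{n}+C\log n\right).
\]
Then the network is $(d,l)$-universal with probability at least
\[
1-3Le^{-d}-l\,e^{-\eps^2d^2/12}-4d\,e^{-qn/4}.
\]
\end{theorem}

Let $Cd\le n=o(d^2/\log d)$, $p=C/n$ and $q=12(\log d)/n$, and take the smallest permitted $L$. The network then has $(1+\eps+o(1))d^2l$ neurons and $O(d^2l)$ nonzero weights. It is universal with probability $1-o(1)$ for all $l\le e^{d/2}$. The two end layers have to be slightly denser, since otherwise some input or output would have no edge. If $pn\ge12\log d$, one can take $q=p$.

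The term $C\log n$ reflects the time a signal takes to spread through a graph of constant degree. Narrow layers remove it, and give the remaining widths.

\begin{corollary}\label{cor:all}
Let $\eps$ and $C$ be as in Theorem~\ref{thm:deep}, and let $Cd\le n\le d^2$. There is a random network of maximum width $n$ and depth $L\le l\big((1+\eps)d^2/n+6\big)$, with $O(Cd^2l)$ nonzero weights in expectation, that is $(d,l)$-universal with probability at least $1-3Le^{-d}-l\,e^{-\eps^2d^2/12}$.
\end{corollary}

We next turn to depth $2l$. For width $d^2$, \citet[Theorem~3]{grp} proved that density $\Theta(\sqrt{\log d/d})$ suffices, and their Remark~3 conjectures that $\Theta(\log d/d)$ does.

\begin{theorem}\label{thm:two}
Fix $K>0$ and $\eps\in(0,1)$, and let $l\le d^K$. Consider a random network of depth $2l$ with widths $d,m,d,m,\dots,d$ and density $p$ in every layer.
\begin{enumerate}
\item[(a)] Let $m=d^2$. The network is $(d,l)$-universal with probability at least $1-3d^2l\,e^{-pd}-d^{-\omega(1)}$. If $pd=\log(d^2l)+c$ for a fixed real $c$, the probability that all $l$ matrices $\W_{2i}\odot\W_{2i-1}^\top$ are invertible tends to $\exp(-2e^{-c})$. If $pd\le(1-\eps)\log d$, the network is $(d,l)$-universal with probability $o(1)$.
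\item[(b)] Let $m=\lceil\kappa d^2\rceil$ for a fixed $\kappa>1$. If $p^2m\ge(1+\eps)\log(d^2l)$, the network is $(d,l)$-universal with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $p=\log(4d^3l)/d$, part (a) gives probability at least $1-1/d$ for large $d$. This is the conjecture, and the last statement of (a) shows that its order cannot be improved at width $d^2$. Part (b) shows that a slightly larger width lowers the density to $O(\sqrt{\log d}/d)$.
\end{remark}

Finally, we give the matching lower bounds.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] In every $(d,l)$-universal frozen network, at least $ld(d-1)+d$ neurons have an incoming edge.
\item[(b)] Fix $\eps\in(0,1)$. A random network of depth two, with any hidden width and any two densities, that has at most $(1-\eps)d^2\sqrt{8\log d}$ nonzero weights in expectation is $(d,1)$-universal with probability $o(1)$.
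\end{enumerate}
\end{theorem}

By (a), the numbers of weights in Theorems~\ref{thm:wide} and~\ref{thm:deep} are optimal up to a constant. Part (a) also shows that sparsity is necessary. Every layer of a universal network has width at least $d$, because targets can have Jacobians of rank $d$. A dense universal network therefore has $\Omega(d^3l)$ weights.

For $l=1$, Theorem~\ref{thm:two}(b) needs only $2pmd=(1+o(1))d^2\sqrt{8\kappa(1+\eps)\log d}$ weights. Hence the constant $8$ in (b) is sharp, and the third layer in the blocks of Theorem~\ref{thm:wide} cannot be dispensed with.

\section{Our Techniques}\label{sec:tech}

Large shifts make any stretch of layers act linearly. It is therefore enough to cut the network into $l$ blocks whose scales can each produce every $d\times d$ matrix (Lemma~\ref{lem:linear}). Changing the scale of a neuron $v$ changes that matrix by a multiple of $\vb_v\va_v^\top$. Here $\va_v$ is the linear form that $v$ receives, and $\vb_v$ is the effect of $v$ on the outputs of the block. Each upper bound comes down to showing that these rank-one matrices span $\R^{d\times d}$.

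\subsection{Reconstruction with constant overparameterization}

\paragraph{Proof Sketch.}
In a two-layer block, each output must collect a path from every one of the $d$ inputs. Waiting for the last few costs a logarithmic factor, as in coupon collecting. The first layer in Theorem~\ref{thm:wide} replaces the input by $2d$ linear forms, any $d$ of which are independent. An output now needs any $d$ coupons out of $2d$, and $O(d)$ attempts suffice.

\subsection{Width/Depth tradeoff at constant degree}

\paragraph{Proof Sketch.}
In Theorem~\ref{thm:deep} the code must be found inside the sparse graph, and it must survive through many layers.

\paragraph{Encoding.}
After we switch off some neurons, small sets double in size from one layer to the next. By Rado's theorem, so does the distance of the family of linear forms. After $O(\log n)$ layers the family is robust. The same argument, run backwards from the end of the block, applies to the vectors $\vb_v$.

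\paragraph{Separation.}
In the middle of the block we keep two thin tracks of neurons. The first carries a robust encoding of the input. The second has robust control of the output, and consists of neurons that receive no edge from the first. With everything else switched off, the block computes the zero matrix.

\paragraph{Bridges.}
Almost all other neurons serve as bridges from the first track to the second. By robustness, a new bridge has $\vb_v^\top\mH\va_v\ne0$ with probability close to one, for any given $\mH\ne0$. Almost every bridge thus enlarges the span, until the span is full. The map from bridge scales to matrices then has a surjective differential at a point where its value is zero. Its image contains a neighborhood of zero, and rescaling the outputs gives every matrix.

\subsection{Reconstruction with two sparse layers}

\paragraph{Step 1.}
The out-neighbors and in-neighbors of a hidden neuron define a random rectangle in $[d]^2$. The Khatri--Rao product has rank $d^2$ if each cell can be assigned its own rectangle containing it. We verify Hall's condition for this matching problem.

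\paragraph{Step 2.}
Cells in a common row are strongly dependent, which obstructs a direct union bound over small sets of cells. Instead, one matrix Chernoff bound controls the overlaps of the rectangles with all small sets at once.

\paragraph{Step 3.}
Sets of linear size meet almost all rectangles. When $m=d^2$, there remain the sets that contain almost all cells, and we apply Step~2 to their complements. The dominant cause of failure turns out to be an empty rectangle.

\section{Discussion and Future Work}

Up to a constant factor, a frozen random network needs no more parameters than the networks it has to express. Like the results of \citet{grp}, ours concern exact representation with real parameters. They do not bound the size or precision of the scales, and say nothing about gradient descent. The scales in Theorems~\ref{thm:wide} and~\ref{thm:two} solve linear systems, while those in Theorem~\ref{thm:deep} come from the inverse function theorem. The constant $C(\eps)$ is polynomial in $1/\eps$ but very large.

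Three questions remain open. Can constant degree be combined with width $(1+\eps)d$? Does the lower bound of Theorem~\ref{thm:lower}(b) extend to depth $2l$ for $l>1$, where a simulation need not proceed layer by layer? At width exactly $d^2$, where between $pd=\log d$ and $pd=\log(d^2l)$ does universality begin?

\appendix

\section{Linear Algebra and Probability}

\subsection{Standard results}

\begin{fact}\label{fact:poly}
A nonzero polynomial in independent atomless random variables is almost surely nonzero.
\end{fact}

This follows by induction on the number of variables. In particular, the edges of a random network are almost surely given by its masks.

\begin{fact}[\citealp{rado,perfect}]\label{fact:rado}
Let $(E_v)_{v\in Z}$ be a finite family of finite subsets of $\R^d$. Suppose that $\dim\operatorname{span}\bigcup_{v\in Y}E_v+|Z\setminus Y|\ge d$ for all $Y\subseteq Z$. Then one can select at most one vector from each $E_v$ so that the selected vectors span $\R^d$.
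\end{fact}

\begin{fact}[Chernoff bounds]\label{fact:chernoff}
If $\xi$ is binomial with mean $\mu$, then for $0\le t\le\mu$, $s\ge0$ and $0<\rho<1$,
\[
\Prob(\xi\le\mu-t)\le e^{-t^2/(2\mu)},\qquad
\Prob(\xi\ge\mu+t)\le e^{-t^2/(3\mu)},\qquad
\Prob(\xi\le s)\le\rho^{-s}e^{-(1-\rho)\mu}.
\]
If each of $N$ trials succeeds with probability at least $\pi$ given the past, the number of successes stochastically dominates $\Bin(N,\pi)$.
\end{fact}

\begin{fact}[{\citealp[Theorem~1.1]{tropp}}]\label{fact:tropp}
Let $\mathbf X_k$ be finitely many independent positive semidefinite $D\times D$ matrices with operator norms $\|\mathbf X_k\|\le R$ and $\|\sum_k\E\mathbf X_k\|\le\nu$. Then $\Prob(\|\sum_k\mathbf X_k\|\ge t)\le D(e\nu/t)^{t/R}$ for all $t\ge\nu$.
\end{fact}

\begin{fact}[{\citealp[Section~2.8]{bcr}}]\label{fact:dim}
A semialgebraic map does not increase the dimension of a semialgebraic set, and preserves it if the map is injective. The dimension of a finite union of semialgebraic sets is the largest of their dimensions.
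\end{fact}

\subsection{Reduction to linear blocks}

Let $s<s'$, and let $I$ and $J$ be ordered sets of $d$ neurons in layers $s$ and $s'$. Call $(I,J)$ \emph{programmable} if the submatrix
\begin{equation}\label{eq:transfer}
\mathbf F=(\G_{s'}\W_{s'}\cdots\G_{s+1}\W_{s+1})_{J,I}
\end{equation}
takes every value in $\R^{d\times d}$ as the scales vary. The next lemma is the linearization argument of \citet{grp}.

\begin{lemma}\label{lem:linear}
Let $0=s_0<\dots<s_l=L$, and let $J_i$ be an ordered set of $d$ neurons in layer $s_i$, where $J_0$ lists the inputs and $J_l$ the outputs. If each $(J_{i-1},J_i)$ is programmable, the network is $(d,l)$-universal.
\end{lemma}

\begin{proof}
Let $\vy_{i-1}(\vx)$ be the input of the $i$-th layer of the target. Suppose that, on the unit ball, layer $s_{i-1}$ outputs $\vy_{i-1}(\vx)$ on $J_{i-1}$ and zero elsewhere. This holds for $i=1$. Choose the scales of layers $s_{i-1}+1,\dots,s_i$ so that $\mathbf F=\W_i^*$. The ball is compact, so we can choose the shifts of layers $s_{i-1}+1,\dots,s_i-1$, in this order, to make all their preactivations positive on it. The preactivation on $J_i$ is then $\W_i^*\vy_{i-1}(\vx)$ plus a constant vector, which the shifts on $J_i$ can make equal to $\bbeta_i^*$. Give the other neurons of layer $s_i$ zero scale and shift. For $i<l$ this establishes the hypothesis for $i+1$, and for $i=l$ it gives $f=g$.
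\end{proof}

\begin{lemma}\label{lem:paths}
Fix the edges between three consecutive layers $U$, $V$ and $[d]$, and give them independent atomless weights, forming matrices $\W$ and $\W'$. Let $\mathbf A$ be a fixed matrix with rows $\va_u^\top$, where $u\in U$ and $\va_u\in\R^d$. Suppose there are paths $u\to v\to j$ with distinct middle neurons whose matrices $\ve_j\va_u^\top$ span $\R^{d\times d}$. Then, almost surely, $\G\mapsto\W'\G\W\mathbf A$ maps the diagonal matrices onto $\R^{d\times d}$.
\end{lemma}

\begin{proof}
The map is linear in $\G$, and its coefficients are polynomials in the weights. It is onto when the edges of the given paths have weight one and all others have weight zero. So one of its minors of order $d^2$ is a nonzero polynomial, and Fact~\ref{fact:poly} applies.
\end{proof}

\section{Constant Overparameterization with Three Layers}

\overview{We prove Theorem~\ref{thm:wide}. Each output of a block collects $d$ of the $2d$ encoded inputs, through hidden neurons that no other output uses.}

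\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Let $p=4/(3d)$. A block has $2d^2+p(4d^3+2d^3)=10d^2$ nonzero weights in expectation.

Consider one block, and let $U$ and $V$ be its layers of widths $2d$ and $2d^2$. Set the scales on $U$ and on the outputs to one. Condition on the first weight matrix. By Fact~\ref{fact:poly}, any $d$ of its rows $\va_u^\top$ are almost surely independent. Assign each $v\in V$ that has an out-neighbor to one of its out-neighbors, uniformly and independently. By symmetry, $v$ is assigned to a given output with probability $(1-(1-p)^d)/d$, independently of its incoming edges.

Fix an output $j$ and examine the neurons $v\in V$ in order, maintaining a set $U_j\subseteq U$ that starts empty. If $|U_j|<d$, and $v$ is assigned to $j$ and has an in-neighbor outside $U_j$, add one such neighbor $u$ to $U_j$ and record the path $u\to v\to j$. While $|U_j|<d$, more than $d$ neurons lie outside $U_j$. So each step adds a neuron with conditional probability at least
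\[
\frac{(1-(1-p)^d)^2}{d}\ge\frac{(1-e^{-4/3})^2}{d}\ge\frac{0.54}{d}.
\]
By Fact~\ref{fact:chernoff}, the process ends with $|U_j|<d$ with probability at most
\[
\Prob\big(\Bin(2d^2,0.54/d)<d\big)\le\exp\left(-\frac{0.08^2\,d}{2.16}\right)\le e^{-d/400}.
\]
Suppose $|U_j|=d$ for every $j$. The recorded paths have distinct middle neurons, and the matrices $\ve_j\va_u^\top$ with $u\in U_j$ form a basis of $\R^{d\times d}$. By Lemma~\ref{lem:paths} the block is almost surely programmable. A union bound over the $dl$ outputs of all blocks, followed by Lemma~\ref{lem:linear}, completes the proof.
\end{proof}

\section{Deep Networks of Constant Degree}

\overview{We prove Theorem~\ref{thm:deep} and Corollary~\ref{cor:all}. We first show that expansion creates and preserves robust families. We then build the two tracks and show that the bridges between them produce every matrix.}

\subsection{Expansion and distance}

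\begin{lemma}\label{lem:propagate}
Fix a bipartite graph between $U$ and $V$, positive integers $\Delta,\Delta'$, and a family $(\va_u)_{u\in U}$ in $\R^d$ of distance at least $\Delta$. Suppose that
\[
|\Nb(S)|\ge\Delta'+j\qquad\text{for all }0\le j\le d-1\text{ and all }S\subseteq U\text{ with }|S|\ge\Delta+j .
\]
Give the edges independent atomless weights. Then the family $\va_v=\sum_{u\in\Nb(v)}W_{vu}\va_u$, $v\in V$, almost surely has distance at least $\Delta'$.
\end{lemma}

\begin{proof}
It suffices to show that $(\va_v)_{v\in Z}$ almost surely spans $\R^d$ for each $Z\subseteq V$ with $|V\setminus Z|\le\Delta'-1$. We check the hypothesis of Fact~\ref{fact:rado} for $E_v=\{\va_u:u\in\Nb(v)\}$.

Let $Y\subseteq Z$, and let $\mathcal K$ be the orthogonal complement of $\bigcup_{v\in Y}E_v$. We need $|Z\setminus Y|\ge\dim\mathcal K$, so we may assume $\dim\mathcal K=j+1$ with $0\le j\le d-1$. Let $S$ be the set of $u$ for which $\va_u$ is not orthogonal to $\mathcal K$. Choose $\min(j,|S|)$ elements of $S$, and a nonzero $\vx\in\mathcal K$ orthogonal to their vectors. At least $\Delta\ge1$ of the products $\langle\va_u,\vx\rangle$ are nonzero, and all of these come from the unchosen elements of $S$. Hence $|S|\ge\Delta+j$. By the definition of $\mathcal K$, no edge joins $S$ to $Y$. Therefore
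\[
|Z\setminus Y|\ge|\Nb(S)|-|V\setminus Z|\ge(\Delta'+j)-(\Delta'-1)=j+1 .
\]
Fact~\ref{fact:rado} now gives weights in $\{0,1\}$ for which $(\va_v)_{v\in Z}$ spans $\R^d$. So some minor of order $d$ is a nonzero polynomial in the weights, and Fact~\ref{fact:poly} applies.
\end{proof}

Call a pair $(U,V)$ \emph{joined} if there is an edge between any $S\subseteq U$ and $T\subseteq V$ with $|S|\ge|U|/8$ and $|T|\ge|V|/8$. In that case every such $S$ has more than $7|V|/8$ neighbors in $V$. The definition is symmetric in $U$ and $V$.

\begin{lemma}\label{lem:joined}
\leavevmode
\begin{enumerate}
\item[(i)] If edges appear independently with probability $\pi$, and $\pi\min(|U|,|V|)\ge160$, then $(U,V)$ is joined with probability at least $1-e^{-\max(|U|,|V|)}$.
\item[(ii)] If $(U,V)$ is joined, $|V|\ge2d$, and $(\va_u)_{u\in U}$ is robust, then the family $(\va_v)_{v\in V}$ of Lemma~\ref{lem:propagate} is almost surely robust.
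\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the failure probability is at most $2^{|U|+|V|}e^{-\pi|U||V|/64}\le(4e^{-5/2})^{\max(|U|,|V|)}$, and $4e^{-5/2}<e^{-1}$. For (ii), apply Lemma~\ref{lem:propagate} with $\Delta=\lceil|U|/8\rceil$ and $\Delta'=\lceil|V|/8\rceil$, noting that $\Delta'+d-1\le|V|/8+d\le7|V|/8$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $(U,V)$ be joined with $|U|=|V|=n$, and let $V'\subseteq V$ have at least $7n/8$ elements. There is $U'\subseteq U$ with at least $7n/8$ elements such that
\begin{equation}\label{eq:expand}
|\Nb(S)\cap V'|\ge\min(2|S|,\,3n/4)\qquad\text{for all }S\subseteq U'.
\end{equation}
\end{lemma}

\begin{proof}
Every subset of $U$ of size at least $n/8$ has more than $3n/4$ neighbors in $V'$. Let $X\subseteq U$ be a largest set with $|X|\le n/4$ and $|\Nb(X)\cap V'|\le2|X|$; the empty set qualifies. Since $2|X|\le n/2$, we must have $|X|<n/8$. Put $U'=U\setminus X$. If $S\subseteq U'$ and $0<|S|<n/8$, then $|X\cup S|\le n/4$. By the choice of $X$, the set $X\cup S$ has more than $2|X|+2|S|$ neighbors in $V'$, so $S$ has more than $2|S|$. Larger sets $S$ are covered by the first sentence.
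\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Set
\[
\eta=\frac\eps{16},\quad
\lambda=\max\Big(160,\,8\log\frac2\eta\Big),\quad
C=\frac{2(\lambda+1)e^{2\lambda+1}}{\eta},\quad
h=\Big\lceil\frac\lambda p\Big\rceil,\quad
r=\lceil\log_2n\rceil .
\]
From $C/n\le p\le1/d\le1/2$ we get
\begin{equation}\label{eq:params}
n\ge Cd,\qquad h\ge160d,\qquad\lambda\le ph\le\lambda+\tfrac12,\qquad 2h\le\eta e^{-2\lambda-1}n .
\end{equation}

\medskip\noindent\textbf{Layout.}
Since $2r+4\le C\log n$, we can cut the network into $l$ consecutive blocks, each running from a layer $s$ to a layer $s'=s+2r+k+3$, with an integer $k\ge(1+\eps)d^2/n$ that may depend on the block. Consecutive blocks share their boundary layer. The \emph{encoder} of a block consists of layers $s,\dots,s+r$, and its \emph{decoder} of layers $s'-r,\dots,s'$. Number the $k+2$ \emph{middle layers} between them by $j=0,\dots,k+1$.

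Before drawing the network, split middle layer $j$ into a set $A_j$ of $h$ neurons, a set $P_j$ of $\lceil\eta n\rceil$ neurons, and the rest. For $1\le j\le k$, the neurons in the rest are called \emph{bridges}. By \eqref{eq:params}, the block has at least $(1-3\eta)kn$ bridges. Until the step on bridges below, we do not look at any mask entry or weight incident to a bridge.

\medskip\noindent\textbf{Separation.}
For $1\le j\le k+1$, the number of neurons in $P_j$ with no in-neighbor in $A_{j-1}$ is binomial. Its mean is at least $\eta n(1-p)^h\ge\eta ne^{-2ph}\ge2h$. So this number is at least $h$, except with probability $e^{-h/4}$. Let $B_j$ be the first $h$ such neurons. Thus
\begin{equation}\label{eq:sep}
\text{no edge goes from }A_{j-1}\text{ to }B_j .
\end{equation}
We also require that the following pairs be joined:
\begin{itemize}
\item consecutive hidden layers within the encoder, and within the decoder;
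\item consecutive sets in the sequence: layer $s+r$, $A_0,\dots,A_k$;
\item consecutive sets in the sequence: $B_1,\dots,B_{k+1}$, layer $s'-r$.
\end{itemize}
None of the mask entries involved was used to choose the sets $B_j$. By Lemma~\ref{lem:joined}(i), each pair fails with probability at most $e^{-h}$, and there are at most two pairs per weight matrix. So all requirements so far hold in all blocks, except with probability $3Le^{-h/4}\le3Le^{-d}$. Assume that they hold.

\medskip\noindent\textbf{Boundary neurons.}
In each encoder, let $U_{s+r}$ be the whole layer $s+r$. For $t=s+r-1,\dots,\max(s,1)$, Lemma~\ref{lem:core} gives a set $U_t$ of at least $7n/8$ neurons in layer $t$ such that \eqref{eq:expand} holds from $U_t$ to $U_{t+1}$.

In the first block, let $U_0$ be the set of inputs. The set $U_1$ does not depend on the first mask. Let the inputs, in turn, each claim two unclaimed neighbors in $U_1$. At least $7n/8-2d\ge n/2$ neurons are always unclaimed. By Fact~\ref{fact:chernoff} with $s=1$ and $\rho=1/2$, a given input fails with probability at most $2e^{-qn/4}$. If none fails, \eqref{eq:expand} also holds from $U_0$ to $U_1$.

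Do the same in each decoder, with the edges reversed and with the outputs in place of the inputs. The two ends of the network together fail with probability at most $4de^{-qn/4}$.

A layer shared by two blocks now contains two sets of size at least $7n/8$, one from the decoder before it and one from the encoder after it. Choose $d$ neurons in their intersection. With the inputs and outputs, this defines the sets $J_0,\dots,J_l$ of Lemma~\ref{lem:linear}. All choices so far depend only on the masks. Fix a block, with boundary sets $I$ and $J$. It remains to show that $(I,J)$ is programmable, except with probability $e^{-\eps^2d^2/12}$.

\medskip\noindent\textbf{Encoding.}
On $U_s$, let $\va_u=\ve_i$ if $u$ is the $i$-th neuron of $I$, and $\va_u=0$ if $u\notin I$. This family has distance one. Along the sequence $U_s,\dots,U_{s+r},A_0,\dots,A_k$, define $\va_v=\sum_uW_{vu}\va_u$, where $u$ ranges over the set preceding that of $v$. Given the masks, each step uses weights independent of the earlier steps.

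Suppose the family on $U_t$ has distance at least $\Delta$. By \eqref{eq:expand} and the inequality $\lceil n/8\rceil+d-1\le3n/4$, Lemma~\ref{lem:propagate} applies to $(U_t,U_{t+1})$ with $\Delta'=\min(2\Delta,\lceil n/8\rceil)$. Since $2^r\ge n$, the family on $U_{s+r}$ is almost surely robust. By Lemma~\ref{lem:joined}(ii), so is the family on each of $A_0,\dots,A_k$.

Symmetrically, start with the standard basis on $J$, and define $\vb_v=\sum_wW_{wv}\vb_w$ backwards through the chosen sets of the decoder and then through $B_{k+1},\dots,B_1$. Almost surely the family on each $B_j$ is robust.

\medskip\noindent\textbf{Bridges.}
Condition on all mask entries and weights not incident to a bridge. For a bridge $v$ in middle layer $j$, put
\[
\va_v=\sum_{u\in A_{j-1}}W_{vu}\va_u,\qquad\vb_v=\sum_{w\in B_{j+1}}W_{wv}\vb_w .
\]
These vectors involve disjoint sets of unexposed entries, so they are mutually independent.

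Fix $\mH\in\R^{d\times d}\setminus\{0\}$. Robustness, applied to a nonzero row of $\mH$, gives at least $h/8$ neurons $u\in A_{j-1}$ with $\mH\va_u\ne0$. One of them is an in-neighbor of $v$ with probability at least $1-e^{-\lambda/8}$, and then $\mH\va_v\ne0$ almost surely, by Fact~\ref{fact:poly}. Given such an $\va_v$, at least $h/8$ neurons $w\in B_{j+1}$ satisfy $\vb_w^\top\mH\va_v\ne0$. The same argument on the outgoing edges of $v$ yields
\begin{equation}\label{eq:bridge}
\Prob(\vb_v^\top\mH\va_v\ne0)\ge1-2e^{-\lambda/8}\ge1-\eta .
\end{equation}

Expose the bridges one at a time. Count $v$ as a success if the earlier matrices $\vb_{v'}\va_{v'}^\top$ already span $\R^{d\times d}$, or if $\vb_v\va_v^\top$ lies outside their span. If that span is proper, we can apply \eqref{eq:bridge} to a nonzero $\mH$ orthogonal to it. So each bridge succeeds with conditional probability at least $1-\eta$. The number of successes dominates a binomial variable with mean at least
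\[
(1-\eta)(1-3\eta)kn\ge(1-\eps/4)(1+\eps)d^2\ge(1+\eps/2)d^2 .
\]
By Fact~\ref{fact:chernoff}, there are at least $d^2$ successes, except with probability $e^{-\eps^2d^2/12}$. In that case the matrices $\vb_v\va_v^\top$ of the bridges span $\R^{d\times d}$.

\medskip\noindent\textbf{Surjectivity.}
In layers $s+1,\dots,s'$, give scale one to the chosen sets of the encoder and the decoder, to $A_0,\dots,A_k$, and to $B_1,\dots,B_{k+1}$. Give each bridge $v$ a variable scale $\gamma_v$, and give all other neurons scale zero. The matrix \eqref{eq:transfer} becomes a polynomial $\mathbf F(\bm\gamma)$. Each of its entries is a sum, over paths from a neuron of $I$ to a neuron of $J$, of the product of the weights and scales along the path.

Every contributing path passes through $A_0$ and $B_{k+1}$. By \eqref{eq:sep}, it cannot get from the sets $A_j$ to the sets $B_j$ without visiting a bridge. Hence $\mathbf F(0)=0$. For the same reason, a path that visits exactly one bridge $v$ stays in the sets $A_j$ in the middle layers before $v$, and in the sets $B_j$ in those after $v$. Summing over these paths gives
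\[
\mathbf F(\bm\gamma)=\sum_{v\text{ a bridge}}\gamma_v\,\vb_v\va_v^\top+O(\|\bm\gamma\|^2)\qquad\text{as }\bm\gamma\to0 .
\]
Thus the differential of $\mathbf F$ at $0$ is onto. By the inverse function theorem, applied to $d^2$ suitable variables, the image of $\mathbf F$ contains a neighborhood of the zero matrix. Given any $\W^*$, choose $c>0$ and $\bm\gamma$ with $\mathbf F(\bm\gamma)=\W^*/c$, and change the scales on $J$ from $1$ to $c$. This shows that $(I,J)$ is programmable.

Adding the failure probabilities and applying Lemma~\ref{lem:linear} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The assumption on $n$ implies $d\ge C\ge80$. Let $k=\lceil(1+\eps)d^2/n\rceil$ and $p=C/n$. Use $l$ blocks with widths $d,2d,n,\dots,n,2d,d$, where $n$ appears $k+2$ times, and densities $1,80/d,p,\dots,p,80/d,1$. A block has depth $k+5$, and $4d^2+320n+C(k+1)n=O(Cd^2)$ nonzero weights in expectation.

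Repeat the preceding proof, with the layers of width $n$ as middle layers and the layers of width $d$ as boundary sets. The two dense matrices replace the encoder and decoder. By Fact~\ref{fact:poly}, they almost surely give families of distance $d+1$, hence robust families, on the layers of width $2d$. Lemma~\ref{lem:joined}(i) applies between these layers and $A_0$ and $B_{k+1}$ respectively, because $(80/d)\cdot2d=160$. The step on boundary neurons is not needed, and the other steps are unchanged.
\end{proof}

\section{Lower Bounds}

\overview{We prove Theorem~\ref{thm:lower}. Part (a) counts the dimensions of the slopes of a network, which do not involve its shifts. Part (b) finds an input and an output with no path between them.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Call a matrix a \emph{slope} of a function if, on some nonempty open subset of the unit ball, the function is affine with that linear part. Let $N$ be the number of neurons with an incoming edge.

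On the inputs that share a given pattern of positive preactivations, $f$ is affine with linear part
\begin{equation}\label{eq:slope}
\G_L\W_L\mathbf D_{L-1}\G_{L-1}\W_{L-1}\cdots\mathbf D_1\G_1\W_1,
\end{equation}
where the $\mathbf D_t$ are diagonal matrices with entries in $\{0,1\}$. In any nonempty open set, one of the finitely many patterns occurs on a set of positive measure. So every slope of $f$ has the form \eqref{eq:slope}. For a fixed pattern, this is a polynomial in $N$ scales, because the other scales multiply zero rows. By Fact~\ref{fact:dim}, for every fixed $t$, the $t$-tuples of slopes that $f$ can have simultaneously lie in a semialgebraic set of dimension at most $N$.

We now construct many targets. Let $\mP_1,\dots,\mP_l$ be invertible $d\times d$ matrices such that the $(l-1)d$ rows of $\mP_1,\dots,\mP_{l-1}$ are pairwise distinct unit vectors with positive first coordinate. These tuples form a semialgebraic set of dimension $(l-1)d(d-1)+d^2=ld(d-1)+d$. Define a target by
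\[
\W_1^*=\mP_1,\quad\bbeta_1^*=\tfrac12\one,\qquad
\W_i^*=\mP_i\mP_{i-1}^{-1},\quad\bbeta_i^*=\tfrac12(\one-\W_i^*\one)\quad(i\ge2).
\]
Its $i$-th preactivation is $\mP_i\vx+\frac12\one$ whenever all earlier preactivations are nonnegative. In particular, its slope near the origin is $\mP_l$.

Let $\vu^\top$ be row $j$ of $\mP_i$, where $i<l$. At $\vx=-\vu/2$, the corresponding neuron has preactivation zero. Any other hidden neuron, with row $\vu'$, has preactivation $(1-\langle\vu',\vu\rangle)/2>0$, and by continuity remains active nearby. So, near this point and on the side $\langle\vu,\vx\rangle<-1/2$, the target has slope
\[
\mP_l\mP_i^{-1}(\mathbf I-\ve_j\ve_j^\top)\mP_i=\mP_l-(\mP_l\mP_i^{-1}\ve_j)\,\vu^\top .
\]
Its difference from $\mP_l$ has rank one, and determines the unit vector $\vu$ with positive first coordinate. Thus the semialgebraic map from $(\mP_1,\dots,\mP_l)$ to these $1+(l-1)d$ slopes is injective. A universal network attains every tuple in its image, so Fact~\ref{fact:dim} gives $N\ge ld(d-1)+d$.
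\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let the hidden width be $m$ and the densities $p_1,p_2$. By part (a) we may assume $m\ge d^2-d$. The bound $md(p_1+p_2)\le(1-\eps)d^2\sqrt{8\log d}$ then gives $\bar p:=\max(p_1,p_2)=O(\sqrt{\log d}/d)$ and, for large $d$,
\[
\mu:=mp_1p_2\le\frac{m(p_1+p_2)^2}{4}\le\frac{2(1-\eps)^2d^2\log d}{m}\le(2-\eps)\log d .
\]
Let $\xi$ count the input--output pairs that are joined by no path. Then
\[
\E\xi=d^2(1-p_1p_2)^m=(1+o(1))d^2e^{-\mu}\longrightarrow\infty .
\]
A hidden neuron joins both of two distinct pairs with probability at most $p_1p_2\bar p$, so it joins at least one with probability at least $p_1p_2(2-\bar p)$. Hence $\E\,\xi(\xi-1)\le d^4e^{-2\mu+\mu\bar p}=(1+o(1))(\E\xi)^2$. By Chebyshev's inequality, $\xi>0$ with probability $1-o(1)$. Then some output does not depend on some input, whatever the scales and shifts, and $f$ cannot equal $\vx\mapsto\one\one^\top\vx$.
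\end{proof}

\section{Sparse Khatri--Rao Products}

\overview{We prove Theorem~\ref{thm:two} by matching the cells of a $d\times d$ grid to random rectangles that contain them. We first bound the overlaps of the rectangles with sets of cells, and then verify Hall's condition.}

Fix $\kappa\ge1$, and consider one block with widths $d,m,d$, where $m=\lceil\kappa d^2\rceil$. Let $S_k$ and $T_k$ be the sets of out-neighbors and in-neighbors of hidden neuron $k$, and let $R_k=S_k\times T_k\subseteq[d]^2$. For a set of cells $X\subseteq[d]^2$, put $\Nb(X)=\{k:R_k\cap X\ne\emptyset\}$. Suppose that
\begin{equation}\label{eq:hall}
|\Nb(X)|\ge|X|\qquad\text{for all }X\subseteq[d]^2 .
\end{equation}
By Hall's marriage theorem, the $d^2$ input--output pairs are then joined by paths with distinct middle neurons. By Lemma~\ref{lem:paths} with $\mathbf A=\mathbf I$, the Khatri--Rao product almost surely has rank $d^2$, and the block is programmable. For $m=d^2$, this is the Boolean determinant criterion of \citet{grp}.

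In this section we write $\lambda=pd$ and $\mu=p^2m$, so that $\lambda^2\le\mu\le2\kappa\lambda^2$. In the lemmas we assume $\mu\ge\log d$. Then $\lambda\to\infty$, and the estimates below are uniform in $p$. Call $R_k$ \emph{regular} if both $|S_k|$ and $|T_k|$ lie in $[\lambda/2,2\lambda]$.

Given that $R_k$ contains a fixed cell, each of its sides has size distributed as $1+\Bin(d-1,p)$. This lies stochastically between $\Bin(d,p)$ and $1+\Bin(d,p)$. By Fact~\ref{fact:chernoff}, for $\lambda\ge3$,
\begin{equation}\label{eq:irregular}
\Prob(R_k\text{ is irregular}\mid R_k\text{ contains the cell})\le4e^{-\lambda/8}.
\end{equation}
The number of regular rectangles containing a cell is therefore binomial with mean $(1-o(1))\mu$. For fixed $\rho\in(0,1)$, the third bound of Fact~\ref{fact:chernoff} gives
\begin{equation}\label{eq:degree}
\Prob(\text{some cell lies in fewer than }\rho\mu\text{ regular rectangles})
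\le d^2e^{-(1-\rho\log(e/\rho)-o(1))\mu}.
\end{equation}

\begin{lemma}\label{lem:overlap}
Fix $\theta\in(0,1)$ and $0<\delta\le\theta/(128\kappa)$. With probability $1-d^{-\omega(1)}$, both of the following hold.
\begin{enumerate}
\item[(i)] $\sum_{R_k\text{ regular}}|R_k\cap X|^2\le\theta\lambda^4|X|$ for all $X$ with $|X|\le\delta d^2$.
\item[(ii)] $|\Nb(X)|\ge m-\delta d^2$ for all $X$ with $|X|\ge\delta d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\one_X\in\R^{d^2}$ for the indicator vector of $X$, and let $\bm\Pi$ be the orthogonal projection onto the complement of the all-ones vector. Let $\vy_k=\bm\Pi\one_{R_k}$ if $R_k$ is regular, and $\vy_k=0$ otherwise. Then $\|\vy_k\|^2\le4\lambda^2$, and
\[
\E\,\vy_k\vy_k^\top\preceq\bm\Pi(\bm\Sigma\otimes\bm\Sigma)\bm\Pi,\qquad\text{where }\bm\Sigma=p(1-p)\mathbf I+p^2\one\one^\top\in\R^{d\times d}.
\]
The eigenvalue of $\bm\Sigma$ on $\one$ is at most $p(1+\lambda)$, and its other eigenvalues are at most $p$. The projection removes the eigenvector $\one\otimes\one$. Hence $\|\sum_k\E\,\vy_k\vy_k^\top\|\le mp^2(1+\lambda)\le4\kappa\lambda^3$ for large $d$. By Fact~\ref{fact:tropp}, we have $\|\sum_k\vy_k\vy_k^\top\|\le\theta\lambda^4/4$, except with probability
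\[
d^2\left(\frac{16e\kappa}{\theta\lambda}\right)^{\theta\lambda^2/16}=d^{-\omega(1)},
\]
where we used $\lambda^2\ge(\log d)/(2\kappa)$. For regular $R_k$ we have $|R_k\cap X|=\langle\vy_k,\one_X\rangle+|R_k||X|/d^2$. So, for $|X|\le\delta d^2$,
\[
\sum_{R_k\text{ regular}}|R_k\cap X|^2
\le\frac{\theta\lambda^4}{2}|X|+2m\left(\frac{4\lambda^2|X|}{d^2}\right)^2
\le\left(\frac\theta2+64\kappa\delta\right)\lambda^4|X|\le\theta\lambda^4|X| .
\]

(ii) If $|X|\ge\delta d^2$, at least $\delta d/2$ rows of the grid each contain at least $\delta d/2$ cells of $X$. The set $S_k$ avoids all these rows with probability at most $e^{-\delta\lambda/2}$. If it contains one, $T_k$ avoids the cells of $X$ in that row with probability at most $e^{-\delta\lambda/2}$. A union bound over $X$, and over the set of rectangles that miss $X$, bounds the failure probability by $2^{d^2+m}(2e^{-\delta\lambda/2})^{\delta d^2}\le e^{-d^2}$ for large $d$.
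\end{proof}

\begin{lemma}\label{lem:hall}
\leavevmode
\begin{enumerate}
\item[(i)] If $\kappa>1$, then for every fixed $\rho\in(0,1)$, condition \eqref{eq:hall} fails with probability at most $d^2e^{-(1-\rho\log(e/\rho)-o(1))\mu}+d^{-\omega(1)}$.
\item[(ii)] If $\kappa=1$ and $\lambda\ge\log d$, the probability that \eqref{eq:hall} fails although no rectangle is empty is at most $d^2e^{-3\lambda/2}+d^{-\omega(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), take $\theta=\rho^2$ and $\delta=\min(\theta/(128\kappa),\kappa-1)$. In case (ii), take $\rho=1/20$, $\theta=\rho^2$ and $\delta=\theta/128$. In that case $\mu=\lambda^2\ge\log^2d$, so the bound in \eqref{eq:degree} is $d^{-\omega(1)}$. In both cases we may therefore assume that the conclusions of Lemma~\ref{lem:overlap} hold, and that every cell lies in at least $\rho\mu\ge\rho\lambda^2$ regular rectangles.

\medskip\noindent\textbf{Small sets.}
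If $|X|\le\delta d^2$, the Cauchy--Schwarz inequality gives
\[
(\rho\lambda^2|X|)^2\le\Big(\sum_{R_k\text{ regular}}|R_k\cap X|\Big)^2\le|\Nb(X)|\cdot\theta\lambda^4|X| .
\]
Since $\theta=\rho^2$, we get $|\Nb(X)|\ge|X|$.

\medskip\noindent\textbf{Intermediate sets.}
If $\delta d^2\le|X|\le m-\delta d^2$, then $|\Nb(X)|\ge|X|$ by Lemma~\ref{lem:overlap}(ii). In case (i) we have $m-\delta d^2\ge d^2$, so that case is complete.

\medskip\noindent\textbf{Sets with small complement.}
Now let $m=d^2$. We exclude two more events. First, $|S_k|+|T_k|$ is binomial with mean $2\lambda$, so
\[
\Prob(|S_k|+|T_k|\le\lambda/10)\le20^{\lambda/10}e^{-1.9\lambda}\le e^{-3\lambda/2}.
\]
Hence, except with probability $d^2e^{-3\lambda/2}$, every nonempty rectangle has $|R_k|\ge\max(|S_k|,|T_k|)\ge\lambda/20$.

Second, by \eqref{eq:irregular}, the number of irregular rectangles containing a given cell is binomial with mean at most $4\lambda^2e^{-\lambda/8}\le e^{-\lambda/9}$ for large $d$. A binomial variable is at least an integer $j$ with probability at most the $j$-th power of its mean. Hence, except with probability $d^2e^{-\lambda^2/360}=d^{-\omega(1)}$, every cell lies in at most $\lambda/40$ irregular rectangles.

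Suppose no rectangle is empty, and let $Y=[d]^2\setminus X$ have at most $\delta d^2$ cells. A regular rectangle inside $Y$ contributes at least $\lambda^4/16$ to the sum in Lemma~\ref{lem:overlap}(i) for $Y$. So there are at most $16\theta|Y|\le|Y|/2$ such rectangles. Counting incidences with the cells of $Y$, the number of irregular rectangles inside $Y$ is at most $|Y|(\lambda/40)/(\lambda/20)=|Y|/2$. Every other rectangle meets $X$, so $|\Nb(X)|\ge d^2-|Y|=|X|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:linear}, the network is almost surely universal on the event that \eqref{eq:hall} holds in all $l$ blocks. Note that $l\cdot d^{-\omega(1)}=d^{-\omega(1)}$.

(a) Each of the $d^2l$ rectangles is empty, independently, with probability $\pi=2(1-p)^d-(1-p)^{2d}\le2e^{-\lambda}$. The first claim is trivial if $\lambda<\log d$. Otherwise, Lemma~\ref{lem:hall}(ii) bounds the failure probability by
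\[
d^2l\,(2e^{-\lambda}+e^{-3\lambda/2})+d^{-\omega(1)}\le3d^2l\,e^{-\lambda}+d^{-\omega(1)}.
\]

Let $\lambda=\log(d^2l)+c$. Then $d^2l\,\pi\to2e^{-c}$, so the probability that no rectangle is empty tends to $\exp(-2e^{-c})$. An empty rectangle gives a zero column, and hence a singular Khatri--Rao product. By Lemma~\ref{lem:hall}(ii), the probability that some product is singular without an empty rectangle is at most $d^2l\,e^{-3\lambda/2}+d^{-\omega(1)}=o(1)$. This proves the second claim.

Let $\lambda\le(1-\eps)\log d$. The number of neurons in the wide layers with no incoming edge is binomial, with mean $d^2l(1-p)^d\ge ld^{1+\eps}/2$ for large $d$. It exceeds $2dl$ with probability $1-o(1)$. In that case fewer than $l(d^2+d)-2dl=ld(d-1)$ neurons have an incoming edge, and by Theorem~\ref{thm:lower}(a) the network is not universal.

(b) Choose $\rho$ so small that $(1+\eps)(1-\rho\log(e/\rho))>1+\eps/2$. By Lemma~\ref{lem:hall}(i) and a union bound over the blocks, the failure probability is at most $(d^2l)^{-\eps/2}+d^{-\omega(1)}=o(1)$ for large $d$.
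\end{proof}

\end{document}
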